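# Can weight averaging make one pass of DP-SGD optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Indri, Drucks and Gärtner bound the squared error of differentially private stochastic weight averaging (DP-SWA) on a quadratic objective by $O(cd/(T\epsilon^2))$, for $T$ steps, dimension $d$ and cycle length $c$. We show that if the data are shuffled and only the average is released, the noise variance can be divided by $T$. One pass with batch size one and independent noise is then asymptotically as private as a single Gaussian perturbation of the full gradient. For Gaussian privacy parameter $m$, the error is, to leading order,
$$\frac{\operatorname{tr}(A^{-1}\Sigma A^{-1})}{T}+\frac{\Delta^2\operatorname{tr}(A^{-2})}{m^2T^2},$$
where $A$ is the Hessian, $\Sigma$ the gradient covariance and $\Delta$ the gradient sensitivity. We determine the exact effect of the cycle length, extend the result to smooth convex losses, and allow $d$ to be almost $m^2T^2$. At high privacy and in high dimension, no algorithm improves the second term, even by a constant factor.

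## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by perturbing every gradient. Averaging its iterates is known to help in practice (De et al., 2022; Shejwalkar et al., 2022). Indri et al. (2023) study this procedure under the name DP-SWA and prove a $1/T$ rate for quadratic objectives. They treat averaging as post-processing, so their noise protects the entire trajectory. Along that route the noise can hardly be reduced: even with shuffling, one epoch with visible updates needs a noise multiplier of order at least $1/\sqrt{\log T}$ (Ertan & van Dijk, 2026).

Hiding the trajectory improves the privacy of the last iterate (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024). For the average, the closest result is negative. Feldman et al. (2020, Section 6) note that averaging amplifies privacy when the update maps are the identity. They then construct a sequence of contractions for which noise of order $1/\sqrt T$ fails to protect the average.

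That construction arranges the curvature adversarially in time. We prove that, near a nondegenerate optimum, a random order removes the obstruction with no loss in the leading constant. Specifically, we obtain (i) the asymptotically exact privacy parameter and error of DP-SWA for quadratic losses, which need not be individually convex; (ii) the same formulas for convex losses with Lipschitz Hessians; and (iii) a matching lower bound for all private algorithms at high privacy.

## 2 Preliminaries

**Differential privacy** Two datasets of $T$ records are *adjacent* if one arises from the other by replacing a record. Let $\Phi$ be the standard normal distribution function and
$$\delta_m(\epsilon)=\Phi(-\epsilon/m+m/2)-e^\epsilon\Phi(-\epsilon/m-m/2).$$
Two laws $P,P'$ are *$(m,\tau)$-close* if, in both orders, for all events $S$ and all $\epsilon\ge0$,
$$P(S)\le e^\epsilon\bigl(P'(S)+\tau\bigr)+\delta_m(\epsilon).\tag{1}$$
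An algorithm is *$(m,\tau)$-GDP* if its output laws on adjacent datasets are $(m,\tau)$-close. The case $\tau=0$ is Gaussian differential privacy (Dong et al., 2022). In general, (1) gives $(\epsilon,\delta_m(\epsilon)+e^\epsilon\tau)$-DP for every $\epsilon$. Closeness is preserved by mixtures with common weights. Changing either law by $\tau'$ in total variation increases $\tau$ by at most $\tau'$.

**DP-SWA** As in Indri et al., the parameters lie in a compact domain $\Theta$ and the clipping norm is large enough to be inactive. We take $\Theta$ convex and write $\Pi_\Theta$ for the projection onto it. We include the warm-up phase that they recommend.

> **Algorithm 1** One shuffled pass of DP-SWA
>
> **Input:** records $z_1,\dots,z_T$, public $\theta_0\in\Theta$, learning rate $\alpha$, noise scale $\sigma$, cycle length $c$, warm-up $T_0$ with $T-T_0=Kc$.
>
> 1. Draw a uniform permutation $\pi$ and set $\ell_t=\ell(\cdot\,;z_{\pi(t)})$.
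> 2. For $t=1,\dots,T$, draw $\zeta_t\sim\mathcal N(0,I_d)$ and set $\theta_t=\Pi_\Theta\bigl(\theta_{t-1}-\alpha\nabla\ell_t(\theta_{t-1})+\alpha\sigma\zeta_t\bigr)$.
> 3. Release only $\bar\theta_T=\frac1K\sum_{t\in\mathcal C}\theta_t$, where $\mathcal C=\{T_0+c,T_0+2c,\dots,T\}$.

## 3 Convergence for quadratic and convex objective functions

Fix positive constants $R,G,L,\Delta,\mu,\varrho,\bar c$ and $\gamma\le1/11$. We assume that $\Theta\subset\mathbb R^d$ has diameter at most $R$ and that, on $\Theta$, for all records $z,z'$,
$$\|\nabla\ell(\theta;z)\|\le G,\qquad\|\nabla^2\ell(\theta;z)\|\le L,\qquad\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le\Delta .$$
Matrix norms are operator norms. An objective is *regular* if it has a stationary point at which its Hessian is at least $\mu I$ and around which $\Theta$ contains a ball of radius $\varrho$. A dataset is regular if its average loss is. In ridge regression, for example, every dataset is regular (Section 4).

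Put $\eta=T^{-\gamma}$, $N=\lceil\eta T\rceil$ and $v=1+d\sigma^2$. We consider all parameters with
$$\frac1{\eta^2T}\le\alpha\le\frac{\eta^8}{v},\qquad\alpha c\le\bar c,\qquad4N\le T_0\le5N,\qquad d\le T^2,\qquad\sigma\ge\frac1T.\tag{2}$$
Statements hold for sufficiently large $T$. This threshold and the implied constants depend only on the fixed constants, and in particular not on $d$. A quantity is *negligible* if it is at most $\exp(-\Omega(T^\gamma))$. The cycle length enters through
$$\psi(x)=\frac{2x}{1-e^{-2x}},\qquad\chi(x)=\frac x2\coth\frac x2 .$$
Both functions are increasing and tend to $1$ as $x\to0$.

**Quadratic objective functions** Suppose that each $\ell(\cdot\,;z)$ is quadratic. Its Hessian may depend on $z$ and may be indefinite.

**Theorem 1** *Assume (2).*

*(i) Privacy. Let $D$ be a regular dataset whose average loss has Hessian $\hat A$ at its optimum. Let $D'$ be any adjacent dataset. The outputs of Algorithm 1 on $D$ and $D'$ are $(m,\tau)$-close, where $\tau$ is negligible and*
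$$m^2=(1+O(\eta))\,\psi\bigl(\alpha c\|\hat A\|\bigr)\,\frac{\Delta^2}{\sigma^2T}.\tag{3}$$

*(ii) Accuracy. Let the records be i.i.d., and let $f=\mathbb E\,\ell(\cdot\,;z)$ be regular with optimum $\theta^*$. With $A=\nabla^2f(\theta^*)$ and $\Sigma=\operatorname{Cov}\nabla\ell(\theta^*;z)$,*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2=\frac1T\operatorname{tr}\bigl[\chi(\alpha cA)A^{-2}(\Sigma+\sigma^2I)\bigr]+O\Bigl(\frac{\eta v}T\Bigr).\tag{4}$$

The proof is in Appendix A. Part (i) is the main contribution; accounting for the single step that reads a record gives only $m^2=\Delta^2/\sigma^2$. Calibrating the noise with (3) yields the following.

**Corollary 2** *Suppose that $f$ and all datasets are regular, $m\le1$ and $d\le m^2T^{2-11\gamma}$. Set $\sigma=(1+C\eta)\Delta/(m\sqrt T)$ for a sufficiently large constant $C$. Then (2) can be satisfied. For every such choice with $c\le\eta/\alpha$, Algorithm 1 is $(m,\tau)$-GDP with negligible $\tau$, and on i.i.d. records*
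$$\mathbb E\|\bar\theta_T-\theta^*\|^2=\frac{\operatorname{tr}(A^{-1}\Sigma A^{-1})+O(\eta)}{T}+(1+O(\eta))\frac{\Delta^2\operatorname{tr}(A^{-2})}{m^2T^2}.\tag{5}$$

Indeed, $v=O(T^{1-11\gamma})\le\eta^{10}T$, so the range for $\alpha$ is nonempty. The factors $\psi$ and $\chi$ are $1+O(\eta)$, and $d\le L^2\operatorname{tr}(A^{-2})$.

For comparison, Theorem 1 of Indri et al. states the bound
$$\frac{\|\theta_0-\theta^*\|^2}{T^2\alpha^2\mu^2}+\frac{c}{T\alpha^2\mu^2}\Bigl(\frac{2d\log(1.25/\delta)}{\epsilon^2}+\alpha^2\varsigma^2\Bigr),$$
where $\varsigma^2$ bounds the gradient variance. Take $\epsilon<1$, an inverse-polynomial $\delta$, and $m=\epsilon/\sqrt{2\log(2.5/\delta)}$. The classical Gaussian calibration gives $\delta_m(\epsilon)\le\delta/2$ (Dwork & Roth, 2014, Theorem A.1). The whole run is then $(\epsilon,\delta)$-DP, with privacy term
$$(2+o(1))\,\frac{\Delta^2\log(2.5/\delta)\operatorname{tr}(A^{-2})}{\epsilon^2T^2}.$$
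Thus $1/T$ becomes $1/T^2$, $d/\mu^2$ becomes $\operatorname{tr}(A^{-2})$, and the factor $c$ disappears from both variance terms. In exchange, we need smooth sample losses, a polynomially small learning rate and hidden iterates, and regularity is now also used for privacy.

The cycle length matters only once $\alpha c$ is of constant order. If $A=LI$ and $x=\alpha cL$, it multiplies the calibrated privacy term by $\psi(x)\chi(x)=\bigl(x/(1-e^{-x})\bigr)^2$.

The order $d/(T\epsilon)^2$ was already known for other algorithms.

- Feldman et al. (2020) obtain it in nearly linear time by localization or growing batches.
- Output perturbation of SGD (Wu et al., 2017) obtains it with the worst-case factor $d/\mu^2$.
- Correlated noise (Kairouz et al., 2021; Choquette-Choo et al., 2024) and large-batch tail averaging (Varshney et al., 2022) give one-pass bounds with logarithmic losses. Varshney et al. also adapt the clipping norm to the residuals, which we do not.
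- Objective perturbation (Chaudhuri et al., 2011) has Hessian-shaped noise but requires solving the empirical problem. Its finite-step version for generalized linear models (Watkins & Arora, 2026) uses about $L/\mu$ full passes, times a logarithm.

To our knowledge, neither the $1/T^2$ rate for DP-SWA with batch size one and a single pass, nor the constants in (5) for any one-pass gradient method, had been established.

**Convex objective functions** The formulas do not depend on the losses being quadratic.

**Theorem 3** *Suppose instead that each loss is convex and has an $M$-Lipschitz Hessian on $\Theta$, for a further fixed constant $M>0$. Then Theorem 1(i) holds unchanged. Theorem 1(ii) and Corollary 2 hold if, in addition, $\alpha\le\eta/\sqrt{vT}$.*

The extra condition is always met by the smallest learning rate in (2).

## 4 Case studies and optimality

**Linear and logistic regression** Let $\|x\|\le1$ and $|y|\le1$, and add $\frac\mu2\|\theta\|^2$ to either $\frac12(\langle x,\theta\rangle-y)^2$ or $\log(1+e^{-y\langle x,\theta\rangle})$. Gradients at the origin have norm at most $1$, so every optimum has norm at most $1/\mu$. On the ball of radius $1+1/\mu$, all datasets are therefore regular, and privacy needs no further assumption on the data. For $d=T$ and fixed $m$, the error (5) is $O(1/T)$, whereas the bound $O(cd/(T\epsilon^2))$ does not tend to zero.

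**Optimality** Given $\mu I\preceq A\preceq LI$, consider the losses
$$\ell(\theta;z)=\tfrac12\theta^\top A\theta-\langle z,\theta\rangle,\qquad\|z\|\le\Delta/2,\qquad\Theta=\{\theta:\|\theta\|\le\Delta/\mu\}.\tag{6}$$
Again all datasets are regular.

**Proposition 4** *Consider (6) as $T\to\infty$.*

*(i) Let $A=LI$ and $\theta_0=0$, assume (2), and hold $m_0^2=\psi(\alpha cL)\Delta^2/(\sigma^2T)$ fixed. For no fixed $m'<m_0$ is Algorithm 1 $(m',o(1))$-GDP.*

*(ii) Let $m\le1/\log T$ and $T^\gamma\le d=o(m^2T^2)$. For every $A$ and every $(m,\tau)$-GDP estimator $\tilde\theta$ with negligible $\tau$, some distribution of the records gives*
$$\mathbb E\|\tilde\theta-\theta^*\|^2\ge(1-o(1))\frac{\Delta^2\operatorname{tr}(A^{-2})}{m^2T^2}.$$

The proof is in Appendix B. If $d/(m^2T)\to\infty$, the second term of (5) dominates. In that part of the common range of Corollary 2 and Proposition 4(ii), DP-SWA is minimax optimal including the constant, although it is not told $A$.

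## 5 Conclusion

Averaging a shuffled pass of DP-SGD reduces the squared privacy parameter by a factor of $T$. This turns the $1/T$ privacy cost of DP-SWA into a $1/T^2$ cost with a sharp constant. The results are asymptotic, and we have not optimized the exponent $\gamma$. Optimality of the constant refers to Gaussian privacy, not to a single pair $(\epsilon,\delta)$. We do not treat active clipping, or pairs of datasets of which neither is regular.

## A Additional preliminaries and proof of Theorems 1 and 3

We prove both theorems together. For privacy, we match each trajectory on $D$ with a trajectory on $D'$ that has the same average. The effect of the changed record is allowed to decay, and it is offset by a small shift of almost all other iterates, including earlier ones.

Several tools are borrowed. Shifting trajectories underlies amplification by iteration (Feldman et al., 2018; Bok et al., 2024). The matrices $J_t$ in A.2 are a corrector of the kind used in stochastic averaging (Kushner & Yin, 2003). The last step of Lemma 6 is the Gaussian comparison behind fully adaptive composition (Smith & Thakurta, 2022). The expansion in A.5 follows Polyak & Juditsky (1992) and Bach & Moulines (2011).

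By (2), $\alpha N\ge1/\eta$, $c=O(\eta N)$ and $Kc=(1-O(\eta))T$. A negligible quantity remains negligible after multiplication by a power of $T$.

### A.1 Localization

We use the matrix Hoeffding inequality (Tropp, 2012; Gross & Nesme, 2010). Draw $k$ matrices, independently or without replacement, from a centered family of symmetric $d\times d$ matrices of norm at most $b$. Their mean has norm above $x$ with probability at most $2d\exp(-kx^2/(8b^2))$. By symmetric dilation, the same holds for vectors with $d+1$ in place of $d$.

Let $\hat\theta$ be the optimum for $D$. Put $g_t=\nabla\ell_t(\hat\theta)$ and $A_t=\nabla^2\ell_t(\hat\theta)$, where the $\ell_t$ are the permuted losses of $D$. Split $\{1,\dots,T\}$ into consecutive blocks with lengths between $B=\lceil\eta^{-5}\rceil$ and $2B$. Call $\pi$ *good* if, in every block, the mean of $g_t$ has norm at most $\eta^2$ and the mean of $A_t$ is within $\eta^2$ of $\hat A$. Since $B\eta^4\ge1/\eta$, bad permutations have negligible probability.

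Fix a good $\pi$ and use it for both datasets. Let $s$ be the position of the changed record.

**Lemma 5** *There is a ball $\mathcal B$ with center $\hat\theta$ and radius $O(\eta)$ such that, on either dataset, $\theta_t\in\mathcal B$ for all $t\ge N$ except with negligible probability.*

*Proof.* Write $y=\theta-\hat\theta$. For a constant $\beta\in(0,1]$,
$$\langle\nabla\ell_t(\theta),y\rangle\ge F_t(y):=\langle g_t,y\rangle+\beta\,y^\top\bigl(A_t-\tfrac\mu2I\bigr)y\qquad\text{on }\Theta.$$
For quadratic losses take $\beta=1$. For convex losses take $\beta=\min\{1,\mu/(MR)\}$, bound the left side below by $\langle\nabla\ell_t(\hat\theta+\beta y),y\rangle$, and apply Taylor's formula. Each $F_t$ is $O(1)$-Lipschitz on $\{\|y\|\le R\}$. Its mean over a block is at least $\frac{\beta\mu}2\|y\|^2-O(\eta^2)$.

Except with negligible probability, $\sigma\|\zeta_t\|\le\sigma(\sqrt d+\eta^{-1/2})\le2\sqrt{v/\eta}$ for all $t$. Each unprojected step then has length $O(\alpha\sqrt{v/\eta})$. By (2), its squared length is $O(\alpha\eta^2)$, and the iterate moves by $O(\eta^2)$ within a block. Since projection is nonexpansive, on $D$ we have
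$$\|y_t\|^2\le\|y_{t-1}\|^2-2\alpha F_t(y_{t-1})+O(\alpha\eta^2)+\xi_t,\qquad\xi_t=2\alpha\sigma\langle\zeta_t,y_{t-1}\rangle.$$
Summing over a block $(i,j]$ gives
$$\|y_j\|^2\le\bigl(1-\alpha\beta\mu(j-i)\bigr)\|y_i\|^2+O\bigl(\alpha(j-i)\eta^2\bigr)+\sum_{i<t\le j}\xi_t.$$
Unrolling, at each block end $j$,
$$\|y_j\|^2\le e^{-\alpha\beta\mu j}R^2+O(\eta^2)+\sum_{t\le j}a_{tj}\xi_t,$$
with deterministic weights $a_{tj}\in[0,1]$ of sum $O(1/\alpha)$.

Given the past, $\xi_t$ is a centered Gaussian of variance at most $4\alpha^2\sigma^2R^2$. The last sum is therefore sub-Gaussian with variance proxy $O(\alpha\sigma^2)=O(\eta^8)$, and it exceeds $\eta^2$ with negligible probability. A union bound, $\alpha N\ge1/\eta$ and the bound on movement within blocks prove the claim for $D$. On $D'$, the inequality for step $s$ gains a term $O(\alpha)=O(\eta^2)$, and the argument is otherwise the same. ∎

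### A.2 Removing the fluctuations of the Hessians

For $t>N$, drop the projection onto $\Theta$ and replace $\nabla\ell_t(\theta)$ by
$$\nabla\ell_t(\Pi_{\mathcal B}\theta)+A_t(\theta-\Pi_{\mathcal B}\theta).$$
On $D'$, use its own loss at position $s$ but the same matrix $A_s$. The ball $\mathcal B$ lies in the interior of $\Theta$. By Lemma 5, each trajectory is therefore altered only with negligible probability, and it suffices to treat the modified chains.

In the units $x_t=\theta_t/(\alpha\sigma)$, write these chains for $t>N$ as $x_t=\phi_t(x_{t-1})+\zeta_t$ and $x'_t=\phi'_t(x'_{t-1})+\zeta_t$. Then $\phi'_t=\phi_t$ for $t\ne s$. If $s>N$, then $\|\phi'_s-\phi_s\|\le r:=\Delta/\sigma$ everywhere. The map $\theta\mapsto\nabla\ell_t(\theta)-A_t\theta$ is $O(\eta)$-Lipschitz on $\mathcal B$. Hence, for all $x,h\in\mathbb R^d$,
$$\phi_t(x+h)-\phi_t(x)=(I-\alpha A_t)h+O(\alpha\eta\|h\|).$$

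Let $\bar A_t$ be the mean of the $A_i$ over the block containing $t$, and define
$$J_t=I-\alpha\sum_{i\le t}(A_i-\bar A_i),\qquad Q=I-\alpha\hat A,\qquad p=1-\alpha\mu/2.$$
Complete blocks contribute zero to the sum, so $J_t=I+O(\alpha B)=I+O(\eta)$. From $J_{t-1}-\alpha A_t=J_t-\alpha\bar A_t$ we get $(I-\alpha A_t)J_{t-1}=J_tQ+O(\alpha\eta)$. Thus
$$J_t^{-1}\bigl[\phi_t(x+J_{t-1}h)-\phi_t(x)\bigr]=Qh+O(\alpha\eta\|h\|).\tag{7}$$
For large $T$ we have $0\preceq Q\preceq(1-\alpha\mu)I$, and the right side has norm at most $p\|h\|$.

This implies *forgetting*. Run the maps $\phi_t$ for $N$ steps from two points $x,x'\in\mathcal B/(\alpha\sigma)$, and condition on common values of the first $N-1$ noise vectors. The endpoints are then Gaussians with identity covariance whose means differ by at most $2p^N\|x-x'\|$. Since $p^N\le e^{-\mu/(2\eta)}$ and $\|x-x'\|=O(T^2)$, their laws are at negligible total variation distance.

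If $s\le3N$, apply forgetting on $(3N,4N]$. All checkpoints come later, so the two outputs are at negligible total variation distance. From now on, let $s>3N$.

### A.3 Shifts that preserve the average

**Lemma 6** *Let $h_N,\dots,h_T$ be measurable functions of the path $x=(x_N,\dots,x_T)$ such that:*

1. *for $t\ge s$, $h_t$ depends only on $x_{s-1},\dots,x_{t-1}$;*
2. *for $t<s$, $h_t$ depends only on $x_{s-1},\dots,x_T$, and $h_t=0$ if $t=N$ or $s-1-N\le t\le s-1$;*
3. *$\sum_{t\in\mathcal C}h_t=0$;*
4. *on every path, the vectors $u_t=h_t-\phi'_t(x_{t-1}+h_{t-1})+\phi_t(x_{t-1})$ satisfy $\sum_{t>N}\|u_t\|^2\le m^2$.*

*Then the output laws $P,P'$ of the modified chains satisfy inequality (1) with negligible $\tau$.*

*Proof.* The two chains give $x_N$ the same law. With respect to the product of that law and Lebesgue measure, the first path has density proportional to $\exp(-\frac12\sum_{t>N}\|x_t-\phi_t(x_{t-1})\|^2)$. The second has the same density with $\phi'_t$ in place of $\phi_t$.

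The map $x\mapsto x+h(x)$ is a bijection that preserves this product measure. To see this, first shift the coordinates before $s-1$, and then shift $x_T,x_{T-1},\dots,x_s$ in that order. Each operation translates one coordinate by a function of other, still unchanged coordinates. By condition 3, the map also preserves the output.

The shifted path has innovations $\zeta_t+u_t$ under the maps $\phi'_t$. A change of variables gives
$$P'(S)=\mathbb E\bigl[\mathbf 1\{\bar\theta_T\in S\}\,e^{-\Lambda}\bigr],\qquad\Lambda=\sum_{t>N}\Bigl(\langle\zeta_t,u_t\rangle+\tfrac12\|u_t\|^2\Bigr),$$
with expectation over the first chain. Consequently,
$$P(S)-e^\epsilon P'(S)\le\mathbb E(1-e^{\epsilon-\Lambda})_+.\tag{8}$$

Put $t_0=s-1-N$. Since $u_t=0$ for $t_0<t<s$, the variable $\Lambda$ is a function of $X^-=(x_N,\dots,x_{t_0})$ and $X^+=(x_{s-1},\dots,x_T)$. Replace $X^+$ by the corresponding part of an independent chain started from $\hat\theta/(\alpha\sigma)$ at time $t_0$. By the Markov property, Lemma 5 and forgetting, this changes the joint law of $(X^-,X^+)$ negligibly. The integrand in (8) lies in $[0,1]$, so its expectation also changes negligibly.

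Under the new law, reveal the randomness in the order
$$x_N,\ x_{s-1};\qquad\zeta_s,\dots,\zeta_T;\qquad\zeta_{N+1},\dots,\zeta_{t_0}.$$
Each $\zeta_t$ is a standard Gaussian independent of what precedes it. By conditions 1 and 2, $u_t$ is known before $\zeta_t$ is revealed.

Let $a^2=m^2-\sum\|u_t\|^2$ and $\tilde\Lambda=\Lambda+aZ+a^2/2$, with a fresh $Z\sim\mathcal N(0,1)$. Successive conditioning gives $\mathbb E\exp(\lambda(\tilde\Lambda-m^2/2)-\lambda^2m^2/2)=1$ for all real $\lambda$. Thus $\tilde\Lambda\sim\mathcal N(m^2/2,m^2)$. Averaging $e^{-\tilde\Lambda}$ over $Z$ returns $e^{-\Lambda}$, and $y\mapsto(1-e^\epsilon y)_+$ is convex. Jensen's inequality gives
$$\mathbb E(1-e^{\epsilon-\Lambda})_+\le\mathbb E(1-e^{\epsilon-\tilde\Lambda})_+=\delta_m(\epsilon).\qquad∎$$

### A.4 Proof of the privacy bound

**The effect of the changed record** Define
$$e_s=\phi'_s(x_{s-1})-\phi_s(x_{s-1}),\qquad e_t=\phi_t(x_{t-1}+e_{t-1})-\phi_t(x_{t-1})\quad(s<t<s+N),$$
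and $e_t=0$ otherwise. Indices above $T$ are ignored. Let $V=\sum_{t\in\mathcal C}e_t$.

We have $\|e_s\|\le r$. Iterating (7) for $J_t^{-1}e_t$ and using $J_t=I+O(\eta)$ gives, for $0\le j<N$,
$$\|e_{s+j}-Q^je_s\|=O\bigl(\eta r(1+\alpha j)p^j\bigr)=O\bigl(\eta re^{-\alpha\mu j/4}\bigr).$$
This also holds for $j\ge N$, because then $e_{s+j}=0$ and $\eta\alpha j\ge1$. Summing over checkpoints and using $\alpha c\le\bar c$,
$$V=\sum_{t\in\mathcal C,\,t\ge s}Q^{t-s}e_s+O\Bigl(\frac{\eta r}{\alpha c}\Bigr).$$
After multiplication by $I-Q^c$, the matrix sum telescopes to a difference of two powers of $Q$, which has norm at most $1$. Since $\|I-Q^c\|\le\alpha cL$,
$$\|(I-Q^c)V\|\le(1+O(\eta))r,\qquad\|V\|=O\bigl(r/(\alpha c)\bigr).\tag{9}$$

**The compensating shift** For $t>T_0$, let $k(t)\in\{0,\dots,c-1\}$ be such that $t+k(t)\in\mathcal C$. Define
$$U_t=Q^{k(t)}(I-Q^2)(I+Q^c)^{-1},\qquad Y_t=QY_{t-1}+U_t,$$
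with $Y_t=I$ for $t\le T_0$. Summing over one cycle,
$$\sum Q^{k(t)}U_t=I-Q^c,\qquad\sum U_t^2=(I-Q^2)(I-Q^{2c})^{-1}(I-Q^c)^2.\tag{10}$$
The first identity shows that $Y_t=I$ at every checkpoint. Also $\|U_t\|\le2\alpha L$, and hence $\|Y_t\|=O(1)$.

Introduce the cutoff
$$w_t=\min\Bigl\{1,\ \tfrac1N\operatorname{dist}\bigl(t,\ [0,T_0]\cup[s-1-N,\,s+N]\bigr)\Bigr\}.$$
It satisfies $|w_t-w_{t-1}|\le1/N\le\alpha\eta$, and it equals $1$ at all but $O(\eta K)$ checkpoints. Set
$$b=\Bigl(\sum_{t\in\mathcal C}w_tJ_t\Bigr)^{-1}V=\frac1K(I+O(\eta))V,\qquad h_t=e_t-w_tJ_tY_tb.$$
Condition 3 of Lemma 6 holds by construction. Conditions 1 and 2 hold because $V$ depends only on $x_{s-1},\dots,x_{s+N-2}$, and $w_t$ vanishes at $N$ and on $[s-1-N,s+N]$.

**The cost of the shift** We have $u_t=0$ for $s\le t<s+N$, and $\|u_{s+N}\|\le2p^Nr$. At all other times $t\le T_0$, $u_t=0$. At all other times $t>T_0$, (7) gives
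$$J_t^{-1}u_t=-w_tY_tb+w_{t-1}QY_{t-1}b+O(\alpha\eta\|b\|)=-w_tU_tb+O(\alpha\eta\|b\|).$$
By $\|U_t\|=O(\alpha)$ and (9), it follows that $\|u_t\|\le\|U_tV\|/K+O(\eta r/T)$.

For an eigenvalue $q=1-\alpha\lambda$ of $Q$,
$$\frac{c(1-q^2)}{1-q^{2c}}=(1+O(\alpha))\,\psi(\alpha c\lambda).$$
Summing the second identity of (10) over the $K$ cycles and using (9),
$$\frac1{K^2}\sum_{t>T_0}\|U_tV\|^2\le(1+O(\eta))\,\psi(\alpha c\|\hat A\|)\,\frac{r^2}{T}.$$
The remaining errors have total $\ell^2$ norm $O(\eta r/\sqrt T)$. By Minkowski's inequality, condition 4 holds with $m$ as in (3).

In A.3 and A.4, the maps at time $s$ entered only through $\|\phi_s-\phi'_s\|\le r$. We may therefore exchange them and obtain the reverse inequality. Averaging over $\pi$ and adding the negligible errors from A.1 and A.2 proves the privacy claims. ∎

### A.5 Proof of the accuracy bound

Shuffled i.i.d. records are i.i.d. The block estimates of A.1 hold with $(\theta^*,A)$ in place of $(\hat\theta,\hat A)$, so Lemma 5 applies around $\theta^*$. Now put $y_t=\theta_t-\theta^*$ and $Q=I-\alpha A$. Before projection, the next error is
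$$Qy_{t-1}-\alpha(\nu_t+\rho_t+\kappa_t),$$
where
$$\nu_t=\nabla\ell_t(\theta^*)-\sigma\zeta_t,\qquad\rho_t=\nabla\ell_t(\theta_{t-1})-\nabla\ell_t(\theta^*)-\nabla f(\theta_{t-1}),\qquad\kappa_t=\nabla f(\theta_{t-1})-Ay_{t-1}.$$
The $\nu_t$ are i.i.d. and centered, with covariance $\Sigma+\sigma^2I$. The $\rho_t$ are martingale differences with $\|\rho_t\|\le2L\|y_{t-1}\|$. For quadratic losses $\kappa_t=0$, and otherwise $\|\kappa_t\|\le M\|y_{t-1}\|^2$.

**Moments** Write $\|X\|_4=(\mathbb E\|X\|^4)^{1/4}$. If $\mathbb E[Y\mid X]=0$, expanding the fourth power gives
$$\mathbb E\|X+Y\|^4\le\mathbb E\bigl[\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4\bigr]\le\bigl(\|X\|_4^2+4\|Y\|_4^2\bigr)^2.$$
Apply this with $X=Qy_{t-1}-\alpha\kappa_t$ and $Y=-\alpha(\nu_t+\rho_t)$. For $t>N$, Lemma 5 gives $\|X\|\le p\|y_{t-1}\|$ outside a negligible event, and $X$ is bounded. Hence $\|y_t\|_4^2\le p^2\|y_{t-1}\|_4^2+O(\alpha^2v)$, and
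$$\|y_t\|_4^2=O(\alpha v)\qquad(t\ge2N).\tag{11}$$

**Expansion of the average** After time $N$, the projection acts only on a negligible event. It moves the iterate by at most $\alpha(G+\sigma\|\zeta_t\|)$. Unrolling from time $2N$ therefore gives, up to an error of negligible $L^2$ norm,
$$\bar\theta_T-\theta^*=-\sum_{t>2N}\Gamma_t(\nu_t+\rho_t+\kappa_t),\qquad\Gamma_t=\frac\alpha K\sum_{j\in\mathcal C,\,j\ge t}Q^{j-t}.$$
For all $t$, $\|\Gamma_t\|=O(1/T)$. For $T_0<t\le T-N$, up to a negligible error,
$$\Gamma_t=\frac\alpha KQ^{k(t)}(I-Q^c)^{-1}.\tag{12}$$
All but $O(\eta T)$ indices lie in complete cycles within this range. Thus
$$\sum_t\Gamma_t^2=\frac{\alpha^2}K(I+Q^c)(I-Q^2)^{-1}(I-Q^c)^{-1}+O\Bigl(\frac\eta T\Bigr)=\frac{\chi(\alpha cA)A^{-2}+O(\eta)}T.\tag{13}$$

By (13), $\mathbb E\|\sum\Gamma_t\nu_t\|^2$ equals the right side of (4), and it is $O(v/T)$. By orthogonality and (11), the sum involving $\rho_t$ has $L^2$ norm $O(\sqrt{\alpha v/T})=O(\eta\sqrt{v/T})$. The sum involving $\kappa_t$ vanishes for quadratic losses. Otherwise its $L^2$ norm is $O(\alpha v)$, which is $O(\eta\sqrt{v/T})$ under the condition of Theorem 3. The triangle inequality in $L^2$ proves (4). ∎

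## B Proof of Proposition 4

**Part (i)** Fix a unit vector $u$. Let all records of $D'$ equal $-\Delta u/2$, and let $D$ reverse the sign of one record.

Without projection, each iterate is a vector of norm at most $\Delta/(2L)$ plus a centered Gaussian with covariance $O(\alpha\sigma^2)I$. Since $\alpha d\sigma^2\le\eta^8$, the projection may be ignored at negligible cost.

After a common standardization, $\langle u,\bar\theta_T\rangle$ has law $\mathcal N(0,1)$ on $D'$. Given the position $s$, it has law $\mathcal N(m_s,1)$ on $D$. The $\Gamma_t$ are scalars here, and (12) and (13) give
$$m_s=\frac{\Delta\,\Gamma_s}{\sigma(\sum_t\Gamma_t^2)^{1/2}}=(1+o(1))(1-\alpha L)^{k(s)}m_0\qquad(T_0<s\le T-N).$$
Fix $m''\in(m',m_0)$. Since $(1-\alpha L)^k\ge1-\bar cLk/c$, we have $m_s\ge m''$ with probability at least some constant $a>0$. On $D$, the statistic therefore exceeds $x$ with probability at least $a\Phi(m''-x)-o(1)$.

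If the outputs were $(m',o(1))$-close, (1) with $\epsilon=m'x-m'^2/2$ would bound this probability by $\Phi(m'-x)+o(1)$. That fails for a sufficiently large fixed $x$, because $\Phi(m''-x)/\Phi(m'-x)\to\infty$. ∎

**Part (ii)** We use the tracing method (Bun et al., 2014; Cai et al., 2021), with a reflection to retain the constant.

*A consequence of closeness.* For laws with densities $p,p'$, define
$$\mathcal L=\frac12\int\frac{(p-p')^2}{p+p'}=\int_1^\infty\frac4{(1+y)^3}\Bigl[\int(p-yp')_++\int(p'-yp)_+\Bigr]dy.$$
The equality is Taylor's formula for $(y-1)^2/(2(y+1))$ at $y=1$. For $\mathcal N(0,1)$ and $\mathcal N(m,1)$, both inner integrals equal $\delta_m(\log y)$. For this pair, $|\tanh x|\le|x|$ gives $\mathcal L\le\frac14\int(p-p')\log(p/p')=m^2/4$. Hence every $(m,\tau)$-close pair has $\mathcal L\le m^2/4+3\tau$. By Cauchy–Schwarz, every bounded $F$ satisfies
$$\tfrac12(\mathbb E_PF-\mathbb E_{P'}F)\le\sqrt{m^2/4+3\tau}\;\sqrt{\tfrac12(\mathbb E_PF^2+\mathbb E_{P'}F^2)}.\tag{14}$$

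*The prior.* We may assume $\tilde\theta\in\Theta$. Fix $w\in(0,1)$ and independent standard Gaussian vectors $\omega_0,\dots,\omega_T$. Define
$$H=\frac{(1-w)\Delta}{2\sqrt{(1+w^2)\operatorname{tr}(A^{-2})}}\,A^{-1},\qquad\tilde z_i=H(w\omega_0+\omega_i).$$
Let $z_i$ be the projection of $\tilde z_i$ onto the ball of radius $\Delta/2$. We have $\mathbb E\|\tilde z_i\|^2=(1-w)^2\Delta^2/4$ and $\|H\|=O(d^{-1/2})$. By Gaussian concentration and $d\ge T^\gamma$, $z_i=\tilde z_i$ except with negligible probability.

Given $\omega_0$, the records are i.i.d. Their population optimum $\theta^*=A^{-1}\mathbb E[z_1\mid\omega_0]$ differs from $wA^{-1}H\omega_0$ negligibly in $L^2$. Put $\mathcal R^2=\mathbb E\|\tilde\theta-\theta^*\|^2$ and $X_i=\langle\tilde\theta-\theta^*,\omega_i\rangle$.

The centered Gaussian vector $W=\sum_{i\ge1}\omega_i-\omega_0/w$ is uncorrelated with every $\tilde z_i$, so it is independent of $\tilde\theta$. Therefore
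$$\operatorname{tr}(A^{-1}H)+o(1)=\mathbb E\langle\tilde\theta-\theta^*,W\rangle\le\sum_{i=1}^T\mathbb EX_i+\mathcal R\sqrt d/w.\tag{15}$$

*Bounding the correlations.* Replacing $\omega_i$ by $-\omega_i$ preserves the joint law of the Gaussian vectors and changes one record. Apply (14) conditionally, with $F(\theta)=\langle\theta-\theta^*,\omega_i\rangle$, and then Jensen's inequality. Since $m\ge1/T$ for large $T$, this gives
$$\mathbb EX_i\le(1+o(1))\tfrac m2\,(\mathbb EX_i^2)^{1/2}.$$

Next let $\tilde\theta^{(i)}$ be the output when $\omega_i$ is replaced by an independent copy. For $\epsilon=(\log T)^{-1/4}$ and $m\le1/\log T$, the number $\delta=\delta_m(\epsilon)+e^\epsilon\tau$ decays faster than every power of $T$. Since $0\le F^2\le O(\|\omega_i\|^2)$ on $\Theta$, $(\epsilon,\delta)$-DP gives
$$\mathbb EX_i^2\le e^\epsilon\,\mathbb E\langle\tilde\theta^{(i)}-\theta^*,\omega_i\rangle^2+O(d\delta)=e^\epsilon\mathcal R^2+O(d\delta).$$

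Substitute both bounds into (15) and use $\sqrt d=o(mT)$:
$$\frac{(1-w)\Delta}{2\sqrt{1+w^2}}\sqrt{\operatorname{tr}(A^{-2})}\le(1+o(1))\frac{mT}2\,\mathcal R+o(1).$$
The worst-case risk is at least $\mathcal R^2$. Letting $T\to\infty$ and then $w\to0$ proves the claim. ∎
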